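# ONE-PARAMETRIC SCHEMES FOR DISCRETIZED OPTIMAL CONTROL WITH TRANSVERSAL SWITCHES: SHARP ORDERS OF ACCURACY AND CONTINUATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The implicit Euler method with step $h$ turns an optimal control problem with a discontinuous vector field into a mathematical program with complementarity constraints (MPCC). We determine how well seven known schemes for this MPCC locate a regular minimizer of the continuous problem. The control has finitely many parameters, and the trajectory crosses one switching surface transversally, losing normal speed. For the best value of the parameter $\tau$, the worst-case error has exact order $h\log^2(1/h)$ for componentwise smoothing, $h^{1/2}$ for aggregated smoothing, and $(h\log(1/h))^{1/2}$ for the Scholtes and Lin–Fukushima regularizations. The other three schemes can fail for all small $\tau$. We then follow paths of stationary points of the componentwise smoothing from the best $\tau$ towards $0$, with $h$ fixed. If the switching times have independent gradients, the accuracy is preserved along every path with $O(\log^2(1/h))$ turning points in the range $\tau=O(h)$. If the relative losses of speed are also small, it is preserved along every path, and generically one of them reaches $\tau=0$.

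**KEYWORDS:** complementarity constraints, piecewise smooth optimal control, smoothing, regularization, continuation.

**MSC:** 90C33, 90C31, 49M25.

**RESUMEN**

Se estudian siete esquemas paramétricos para el MPCC que resulta de discretizar un problema de control con un número finito de parámetros y cruces transversales con pérdida de velocidad normal. Cerca de un mínimo regular se determina el orden exacto del error de cada esquema en el peor caso. Para la suavización por componentes se prueba que la continuación hacia $\tau=0$ conserva ese orden si los tiempos de cruce tienen gradientes independientes y hay pocos puntos de retorno. Esta última condición sobra si las pérdidas relativas de velocidad son pequeñas.

**PALABRAS CLAVE:** restricciones de complementariedad, control óptimo, suavización, regularización, continuación.

## 1. INTRODUCTION

We consider piecewise smooth optimal control problems of the form

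$$\min_{u\in\mathbb R^d}J(u)=\psi(x(T))\quad s.t.\quad \dot x=f(x)+\alpha g(x),\quad \alpha\in H(c(x)),\quad x(0)=\xi(u),\tag{1.1}$$

where $x\in\mathbb R^n$, $c$ is scalar, and $H$ is the Heaviside map with $H(0)=[0,1]$. Running costs and controls with finitely many coefficients are included by enlarging the state. The implicit Euler method with $h=T/N$ gives the MPCC

$$\min\psi(x_N)\quad s.t.\quad\left\{\begin{array}{l}x_0=\xi(u),\quad x_k=x_{k-1}+h\,(f(x_k)+\alpha_kg(x_k)),\\ c(x_k)=\lambda_k^+-\lambda_k^-,\\ 0\le\alpha_k\perp\lambda_k^-\ge0,\quad 0\le1-\alpha_k\perp\lambda_k^+\ge0,\quad k=1,\dots,N.\end{array}\right.\tag{1.2}$$

Bouza and Quintana [2] compare seven one-parametric schemes for a general MPCC with respect to limit points and continuation. They ask for a similar study of discretized piecewise smooth control problems.

For this class, the convergence theory for a fixed MPCC [2, 6, 14, 15] leaves the main question open, because a local minimizer of (1.2) need not be close to one of (1.1). Stewart and Anitescu [17] showed that time stepping gives gradient errors that do not vanish with $h$. They also showed that smoothing with parameter $\tau$ gives convergent gradients if $h=o(\tau)$. A continuation method, however, sends $\tau$ to $0$ with $h$ fixed. Nurkanović, Albrecht and Diehl [11] found the same defect in MPCC formulations and suggested a homotopy to avoid spurious minimizers. Later work changes the discretization [13] and compares the schemes numerically [12]. We know of no error bound for the homotopy and no proved ranking of the schemes on (1.2). This paper gives both, near minimizers that are regular in the sense of Definition 2.1.

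Each scheme modifies the $2N$ complementary pairs $(r,s)$ of (1.2) as in Table 1, where $\ell=\log(1/h)$. The function $\Theta$ is convex and $C^2$, with $\Theta(t)=|t|$ for $|t|\ge1$. For the last three schemes only the feasible set will matter.

| Scheme | Constraints | Choice of $\tau$ | Error in $u$ |
|---|---|---|---|
| $\mathcal Q_\tau$ | $r,s\ge0,\ rs=\tau$ | $Ch\ell$ | $h\ell^2$ |
| $\mathcal P_\tau$ | $r,s\ge0,\ \sum rs=\tau$ (sum over all pairs) | $1$ | $\sqrt h$ |
| $\mathcal R^{S}_\tau$ [14] | $r,s\ge0,\ rs\le\tau$ | $\sqrt{h/\ell}$ | $\sqrt{h\ell}$ |
| $\mathcal R^{LF}_\tau$ [9] | $rs\le\tau^2\le(r+\tau)(s+\tau)$ | $C\sqrt{h\ell}$ | $\sqrt{h\ell}$ |
| $\mathcal R^{K}_\tau$ [7] | $r,s\ge-\tau,\ (r-\tau)(s-\tau)\le0$ | any small | $1$ |
| $\mathcal R^{SU}_\tau$ [16] | $r,s\ge0,\ r+s\le\tau\Theta((r-s)/\tau)$ | any small | $1$ |
| $\mathcal R^{SK}_\tau$ [8] | $r,s\ge0,\ \min\{r,s\}\le\tau$ | any small | $1$ |

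Table 1: Exact worst-case orders near a regular minimizer

The upper bounds hold for all stationary points in a fixed neighborhood of any regular minimizer. The lower bounds hold for local minimizers of one scalar example, for every small $\tau$ (every small $h\tau$ in the case of $\mathcal P_\tau$).

Our second result concerns $\mathcal Q_\tau$ below the value in Table 1, where its gradients become wrong. The gradient error oscillates with the position of each crossing in the grid. We show that this oscillation also holds a path of stationary points in place. If the switching times have independent gradients, a path with $n_0$ turning points in the range $\tau=O(h)$ stays within $O(h\ell^2+hn_0)$ of the minimizer. The term $hn_0$ is absent if the relative losses of speed are small.

The proofs require the exact size and phase of an exponentially small term. Such effects of discretization are known from [3], and computing them at a complex singularity is the method of separatrix splitting [5]. We also use Fatou coordinates [10]. The picture of pinning by a rapidly oscillating energy is familiar from [1].

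Section 2 contains the assumptions and the basic estimates. The upper bounds are proved in Section 3, the continuation results in Section 4, and the lower bounds in Section 5. One asymptotic computation is left to the appendix.

Throughout, $C$ and $\gamma$ denote large and small positive constants that are independent of $h$, $\tau$ and $u$. Stationary means Karush–Kuhn–Tucker. We write $F=f+\alpha g$, $c_k=c(x_k)$ and

$$\eta(\tau)=h+\tau\log(1/\tau).$$

Both $h$ and $\tau$ are assumed sufficiently small, except for the parameter of $\mathcal P_\tau$.

## 2. PRELIMINARIES

We first describe the continuous problem, then its discretization, and finally a scalar model of one crossing. All data are $C^3$, and $f$, $g$ and their first derivatives are bounded.

### 2.1. Regular minimizers

We assume the following at a point $\bar u$.

**(A1)** The trajectory meets $\{c=0\}$ exactly at times $0<t_1<\dots<t_m<T$, with $m\ge1$. At these times $\nabla c^Tf$ and $\nabla c^T(f+g)$ are nonzero and have the same sign, and $\nabla c^Tg<0$.

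The last inequality holds, for instance, for Coulomb friction. For $u$ in a small ball $U$ around $\bar u$, the trajectory is unique and has the same structure. Moreover, $t_j(u)$ and $J(u)$ are $C^2$.

The substitution $(c,\alpha,f,g,\lambda^+,\lambda^-)\mapsto(-c,1-\alpha,f+g,-g,\lambda^-,\lambda^+)$ preserves the problem, the schemes and the matrix $\nabla c\,g^T$. So, when examining one crossing, we assume that $c$ increases there. At $x(t_j)$ we put

$$a_j=\nabla c^Tf,\qquad b_j=\nabla c^T(f+g),\qquad\Delta_j=a_j-b_j>0,\qquad\bar\mu_j=b_j/a_j,$$

$$S_j(\mu)=I+(1-\mu)\nabla c\,g^T/\Delta_j .$$

Note that $S_j(\mu)S_j(\mu')=S_j(\mu\mu')$. For $\mu\in\mathbb R^m$, let $p(t;u,\mu)$ solve

$$\dot p=-F_x^Tp,\qquad p(T)=\nabla\psi(x(T)),\qquad p(t_j-)=S_j(\mu_j)\,p(t_j+).$$

Define $\Gamma(u,\mu)=\xi'(u)^Tp(0)$ and $\bar q_j(u,\mu)=g(x(t_j))^Tp(t_j+)$. The function $\bar q_j$ involves only those $\mu_i$ with $i>j$.

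The classical jump formula for sensitivities [4] says that $\nabla J(u)=\Gamma(u,\bar\mu(u))$. Replace $\bar\mu_j$ by $\mu_j$ for $j=m,\dots,1$ in turn, and use $\nabla c^T\partial_ux(t_j-)=-a_j\nabla t_j^T$. This gives

$$\Gamma(u,\mu)=\nabla J(u)+\sum_{j=1}^m(\mu_j-\bar\mu_j)\frac{a_j}{\Delta_j}\,\bar q_j(u,\mu)\,\nabla t_j(u).\tag{2.1}$$

**Definition 2.1.** *The point $\bar u$ is a regular minimizer if (A1) holds and*

**(A2)** *$\nabla J(\bar u)=0$ and $\nabla^2J(\bar u)$ is positive definite,*

**(A3)** *$\bar q_j(\bar u,\bar\mu)\ne0$ for all $j$.*

These conditions are stable under small perturbations of the data, and they are assumed from now on. In particular, $\|u-\bar u\|\le C\|\nabla J(u)\|$ on $U$.

### 2.2. Discrete trajectories and multipliers

Fix a small $\zeta>0$ and define the windows $W_j=\{k:|kh-t_j(u)|\le\zeta\}$. Let $k_j$ be the first index in $W_j$ with $c_k\ge0$.

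**Lemma 2.1.** *Let $\varepsilon=\eta(\tau)$ for $\mathcal Q_\tau$ and $\mathcal R^S_\tau$, $\varepsilon=h+\tau$ for $\mathcal R^{LF}_\tau$, and $\varepsilon=\sqrt h$ for $\mathcal P_1$. At every feasible point with $u\in\overline U$ we have $\gamma h\le c_k-c_{k-1}\le Ch$ in the windows and $|c_k|\ge\gamma$ outside them. Moreover,*

$$\max_k\|x_k-x(kh)\|+\max_j|k_jh-t_j|+h\sum_k|\alpha_k-\alpha(kh)|\le C\varepsilon,\tag{2.2}$$

$$c_k-c_{k-1}=h\big(a_j-\Delta_j\alpha_k+O(\varepsilon+h|k-k_j|)\big),\qquad k\in W_j.\tag{2.3}$$

**Proof:** Let $d_k=\operatorname{dist}(\alpha_k,H(c_k))$. The constraints give $|c_k|d_k\le\tau$ for $\mathcal Q_\tau$ and $\mathcal R^S_\tau$, and $\sum|c_k|d_k\le1$ for $\mathcal P_1$. For $\mathcal R^{LF}_\tau$ every pair satisfies $r,s>-\tau$. Hence $-\tau<\alpha_k<1+\tau$, and $d_k\le\tau$ if $|c_k|\ge2\tau$.

So every uniform limit of the Euler polygons, as $\varepsilon\to0$, solves the inclusion in (1.1). By uniqueness and compactness, the polygons converge to the exact trajectory uniformly in $u$. Together with (A1), this gives the first two assertions.

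Summation now yields $h\sum d_k\le C\varepsilon$. For $\mathcal P_1$, one treats the indices with $|c_k|\le\sqrt h$ separately. Up to the index $k_1$, the sequence is an Euler polygon of one smooth field with total defect $O(\varepsilon)$. By Gronwall's inequality, it is within $C\varepsilon$ of the trajectory of that field. Since $c_{k_1}=O(h)$, transversality gives $|k_1h-t_1|\le C\varepsilon$. Restarting at each crossing proves (2.2), and Taylor's formula gives (2.3). □

Let $p_k$ and $\nu_k$ be the multipliers of the Euler equation and of $c_k-\lambda_k^++\lambda_k^-=0$. Put $q_k=g(x_k)^Tp_k$. For every scheme, stationarity requires $\xi'(u)^Tp_1=0$ and

$$p_k=p_{k+1}+hF_x(x_k,\alpha_k)^Tp_k+\nu_k\nabla c(x_k),\qquad p_{N+1}=\nabla\psi(x_N).\tag{2.4}$$

In addition, $(\alpha,\lambda^+,\lambda^-)$ must be stationary, under the constraints of Table 1, for

$$\min\ \sum_k\big[hq_k\alpha_k-\nu_k(\lambda_k^+-\lambda_k^-)\big].\tag{2.5}$$

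**Lemma 2.2.** *In the situation of Lemma 2.1, let (2.4) hold with $\nu_k=w_kq_k$, where*

$$0\le w_k\le\frac{2h\sigma}{\sigma^2+(|c_k|-c_*)^2},\qquad c_*\ge0,\qquad\eta(\sigma)+c_*\le C\varepsilon$$

*for some small $\sigma>0$. Put $\mu_j=\prod_{k\in W_j}(1+\Delta_jw_k)^{-1}$. Then:*

*(a) The $p_k$ are uniquely determined and bounded, and $\xi'(u)^Tp_1=\Gamma(u,\mu)+O(\varepsilon)$.*

*(b) If $h\le\sigma$ and $|\mu_i-\bar\mu_i|$ is small for all $i>j$, then $q_k$ is nonzero and has constant sign on $W_j$.*

**Proof:** (a) Let $\tilde w_k=\min\{w_k,1\}$. By Lemma 2.1, the weights outside the windows have sum $O(\varepsilon)$, and

$$\sum_{W_j}\tilde w_k\le C,\qquad\sum_{W_j}\tilde w_k\,h|k-k_j|\le C\varepsilon.\tag{2.6}$$

In $W_j$ we have $\Delta(x_k):=-\nabla c(x_k)^Tg(x_k)\ge\gamma$. So, for any size of $w_k$,

$$B_k:=(I-w_k\nabla c\,g^T)^{-1}=I+\frac{w_k\nabla c\,g^T}{1+w_k\Delta(x_k)}=S_j\Big(\frac1{1+\Delta_jw_k}\Big)+O\big(\tilde w_k(\varepsilon+h|k-k_j|)\big).$$

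The matrix taking $p_{k+1}$ to $p_k$ is $(I+hF_x^T)B_k+O(h^2+h\tilde w_k)$. It has the form $I+O(h+\tilde w_k)$, so all products are bounded and the errors add up.

The factors $S_j$ of one window commute. Moving the $k$-th of them to position $k_j$ costs $O(\tilde w_kh|k-k_j|)$. By (2.6), up to $O(\varepsilon)$, what remains is the Euler method for the adjoint equation with the jump $S_j(\mu_j)$ at $k_j$. By (2.2), $p_k=p(kh;u,\mu)+O(\varepsilon)$ outside the windows.

(b) Now $\sum_{W_j}w_k\le C$, and (2.4) gives

$$(1+w_k\Delta(x_k))\,q_k=q_{k+1}+O(h).\tag{2.7}$$

So $q_k$ equals its value at the right end of $W_j$ times a factor in $[\gamma,1]$, up to $O(\zeta)$. These constants do not depend on $\zeta$. The end value is close to $\bar q_j(\bar u,\bar\mu)\neq0$, so the claim holds for small $\zeta$. □

### 2.3. The layer map

The constraints of $\mathcal Q_\tau$ give $c_k/\tau=1/(1-\alpha_k)-1/\alpha_k$. That is, $\alpha_k=\varphi(c_k/\tau)$, where

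$$\varphi(z)=\frac12+\frac{z}{2(2+R)},\qquad\varphi'(z)=\frac1{R(2+R)},\qquad R=\sqrt{4+z^2}.$$

For $a>b>0$, $\Delta=a-b$ and $\kappa>0$, let

$$v(z)=a-\Delta\varphi(z),\qquad G(z)=z-\kappa v(z).$$

A *layer orbit* is a real sequence with $z_{k-1}=G(z_k)$ for all $k\in\mathbb Z$. It models $c_k/\tau$ near a crossing when $\kappa=h/\tau$.

The *phase* of an increasing sequence is the zero $\theta$ of its piecewise linear interpolant. There is exactly one layer orbit with phase $\theta$, because $v$ decreases and $z_k=(k-\theta)\kappa v(z_k)$ for $k=\lceil\theta\rceil$. On this orbit we define

$$\Lambda(\theta,\kappa)=\sum_{k\in\mathbb Z}\log G'(z_k)-\log(a/b).$$

This function is $1$-periodic in $\theta$ and continuous in $(\theta,\kappa,a,b)$.

We also need the slit plane $\Omega=\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge2\}$, on which $\operatorname{Re}R>0$. Since $(2\varphi-1)^2=(R-2)/(R+2)$, the set $v(\Omega)$ lies in the disc with diameter $[b,a]$. Since $R(2+R)$ is never a negative real number, $G'=1+\kappa\Delta\varphi'$ has no zeros in $\Omega$.

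**Lemma 2.3.** *There are continuous real functions $B>0$, $\rho>0$, $\omega$, $\omega_0$ on $\{a\ge b>0\}$ such that, as $\kappa\to0$,*

$$\Lambda(\theta,\kappa)=\Delta B\sqrt\kappa\,e^{-2\pi\rho/\kappa}\big[\cos\big(2\pi(\theta+\omega/\kappa)+\omega_0\big)+o(1)\big].$$

*The convergence is uniform in $\theta$ and for $a>b$ in a compact subset of $(0,\infty)$.*

The proof is given in Appendix A.

**Lemma 2.4.** *For every $\kappa>0$, the function $\Lambda(\cdot,\kappa)$ takes both signs.*

**Proof:** For the orbit with $z_0=z$, let $P_-(z)=\prod_{k\le0}G'(z_k)$ and $P_+(z)=\prod_{k\ge1}G'(z_k)$. Then $P_-=\lim(G^n)'$ and $1/P_+=\lim(G^{-n})'$. So the integrals of $P_-$ and $1/P_+$ over $[G(z),z]$ are $\kappa a$ and $\kappa b$. If $\Lambda=\log(P_-P_+b/a)$ does not take both signs, it follows that $P_-P_+\equiv a/b$ on $\mathbb R$.

On $\{\operatorname{Re}z<0\}$ the map $G$ lowers real parts by at least $\kappa b$. Also $G'-1=O(|z|^{-2})$ at infinity. Hence $P_-$ is holomorphic and zero-free on this half-plane.

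If $\operatorname{Re}z>-\kappa b$, the map $y\mapsto z+\kappa v(y)$ sends the right half-plane into a compact subset of itself. Its unique fixed point extends $G^{-1}(z)$ holomorphically and has real part at least $\operatorname{Re}z+\kappa b$. Hence $P_+$ is holomorphic and zero-free on $\{\operatorname{Re}z>-\kappa b\}$.

The identity $P_-P_+=a/b$ therefore holds for $-\kappa b<\operatorname{Re}z<0$. Let $z\to2i$ in this strip. Then $P_+(z)\to P_+(2i)\ne0$, while $P_-(z)=G'(z)P_-(G(z))\to\infty$. This is a contradiction. □

**Lemma 2.5.** *Let $\kappa=h/\sigma$ be bounded above by a constant, and let $\varepsilon\ge\eta(\sigma)$. Suppose that $z_k$, $k\in W_j$, has phase $\theta$ with $|h\theta-t_j|\le\zeta/2$, and that*

$$\gamma\kappa\le z_k-z_{k-1}=\kappa\big(v(z_k)+O(\varepsilon+h|k-\theta|)\big).$$

*Then $\sum_{W_j}\log G'(z_k)=\log(a/b)+\Lambda(\theta,\kappa)+O(\varepsilon)$.*

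**Proof:** Let $\hat z$ be the layer orbit with phase $\theta$, and put $l=|k-\theta|$. For $k=\lceil\theta\rceil$ we have $|z_k-\hat z_k|\le C\kappa\varepsilon$. All points between $z_k$ and $\hat z_k$ have modulus at least $\gamma\kappa l$. So the products of the corresponding difference quotients of $G$ lie in $[1,C]$, and

$$|z_k-\hat z_k|\le C\kappa(1+l)(\varepsilon+hl).$$

Since $|(\log G')'|\le C\kappa(1+|z|)^{-3}$, the two sums over $W_j$ differ by at most

$$C\sum_{W_j}\kappa(1+\kappa l)^{-2}(\varepsilon+\sigma\kappa l)\le C\varepsilon.$$

The terms of $\hat z$ outside $W_j$ contribute $O(\sigma)$. □

## 3. ACCURACY OF THE STATIONARY POINTS OF THE SCHEMES

In this section we prove the upper bounds of Table 1. Recall that $\bar u$ is a regular minimizer and that $U$ does not depend on $h$ or $\tau$.

### 3.1. Case $\mathcal Q_\tau$

Here $u$ determines all the other variables. Indeed, given $x_{k-1}$ and $\alpha\in[0,1]$, the Euler equation has a unique solution $x(\alpha)$, and $\alpha=\varphi(c(x(\alpha))/\tau)$ has a root. The right-hand side is decreasing in the windows and a contraction outside them, so the root is unique.

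By Lemma 2.2(a), the implicit function theorem applies. The cost becomes a $C^3$ function $J_\tau(u)$ of $(u,\tau)$. Its critical points in $u$ are the stationary points of $\mathcal Q_\tau$.

**Theorem 3.1.** *Every stationary point of $\mathcal Q_\tau$ with $u\in U$ satisfies*

$$\|u-\bar u\|\le C\big(\eta(\tau)+e^{-\gamma\tau/h}\big).$$

**Proof:** Let $\kappa=h/\tau$ and $z_k=c_k/\tau$. We have $\nabla J_\tau=\xi'^Tp_1$, where (2.4) holds with $\nu_k=w_kq_k$ and $w_k=\kappa\varphi'(z_k)$. For every $\kappa>0$, Lemma 2.2 gives

$$\nabla J_\tau(u)=\Gamma(u,\mu)+O(\eta(\tau)).\tag{3.1}$$

The theorem is trivial for $\kappa>1$. For $\kappa\le1$, (2.3) and Lemmas 2.3 and 2.5 give $\mu_j-\bar\mu_j=O(\eta(\tau)+e^{-\gamma/\kappa})$. The same bound then holds for $\nabla J_\tau-\nabla J$, and (A2) concludes the proof. □

### 3.2. Cases $\mathcal R^S_\tau$ and $\mathcal R^{LF}_\tau$

**Theorem 3.2.** *Every stationary point with $u\in U$ satisfies:*

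*(a) $\|u-\bar u\|\le C(\eta(\tau)+h/\tau)$ for $\mathcal R^S_\tau$.*

*(b) $\|u-\bar u\|\le C(h+\tau+e^{-\gamma\tau^2/h})$ for $\mathcal R^{LF}_\tau$.*

**Proof:** (a) We may assume that $\kappa=h/\tau$ is small. If $\nu_k<0$, the conditions for (2.5) force $\lambda_k^+=0$, $\alpha_k\lambda_k^-=\tau$ and $-hq_k\ge|\nu_k|\lambda_k^-/\alpha_k$, with equality if $\alpha_k<1$. If $\nu_k=0$ and $q_k<0$, they force $\alpha_k=1$. The opposite signs are symmetric.

Hence, if $q_k<0$, then with $z_k=c_k/\tau$,

$$\alpha_k=\chi(z_k),\qquad\nu_k=w_kq_k,\qquad w_k=\kappa\chi'(z_k),\qquad\chi(z)=1/\max\{1,-z\}.$$

Here $\chi'(-1)$ stands for some number in $[0,1]$. If $q_k>0$, the same holds with $1-\chi(-z)$ in place of $\chi$. If $q_k=0$, then $\nu_k=0$ and we put $w_k=0$. So Lemma 2.2 applies with $\sigma=\tau$ and $c_*=0$.

We prove $\mu_j=\bar\mu_j+O(\eta(\tau)+\kappa)$ for $j=m,\dots,1$. By Lemma 2.2(b), the same function $\chi$ is used on all of $W_j$. Let $v_k=a_j-\Delta_j\alpha_k$, and let $o_k$ be the oscillation of $\chi'$ on $[z_{k-1},z_k]$. By (2.3),

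$$v_{k-1}/v_k=1+\Delta_jw_k+O\big(\kappa o_k+w_k(\eta(\tau)+h|k-k_j|)\big).$$

As $\chi'$ has bounded variation, $\sum o_k\le C$. The product of the left-hand sides is $a_j/b_j+O(\tau)$. With (2.6), this proves the claim for $\mu_j$. Lemma 2.2(a) and (A2) give (a).

(b) Let $\sigma=\tau^2/(1+\tau)$. We may assume that $\kappa=h/\sigma$ is small. The two constraints of a pair are never active together. If $\nu_k=0$, all multipliers of step $k$ in (2.5) vanish, and $q_k=0$. If $\nu_k<0$, then

$$\lambda_k^-=\frac{\tau^2}{\alpha_k},\qquad\lambda_k^+=\frac{\tau^2}{1+\tau-\alpha_k}-\tau,\qquad hq_k=\nu_k\Big(\frac{\tau^2}{\alpha_k^2}+\frac{\tau^2}{(1+\tau-\alpha_k)^2}\Big).$$

The case $\nu_k>0$ is symmetric. Thus $q_k<0$ gives $\alpha_k=(1+\tau)\varphi(z_k)$ with $z_k=(c_k+\tau)/\sigma$. Likewise, $q_k>0$ gives $\alpha_k=(1+\tau)\varphi(z_k)-\tau$ with $z_k=(c_k-\tau)/\sigma$. In both cases $w_k=(1+\tau)\kappa\varphi'(z_k)$.

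Lemma 2.2 applies with $c_*=\tau$. For $j=m,\dots,1$, its part (b) fixes the sign of $q_k$ on $W_j$. Lemmas 2.3 and 2.5 then give $\mu_j=\bar\mu_j+O(h+\tau+e^{-\gamma/\kappa})$. We conclude as in (a). □

### 3.3. Case $\mathcal P_\tau$

The aggregated constraint has $2N$ terms. So $\tau=1$ corresponds to a mean violation of order $h$.

**Theorem 3.3.** *Every stationary point of $\mathcal P_1$ with $u\in U$ satisfies $\|u-\bar u\|\le C\sqrt h$.*

**Proof:** Let $\delta$ be the multiplier of the aggregated constraint. The numbers $\delta(1-\alpha_k)-\nu_k$ and $\delta\alpha_k+\nu_k$ are nonnegative and complementary to $\lambda_k^+$ and $\lambda_k^-$. Hence $\delta\ge0$, and the conditions for (2.5) give

$$\nu_k=\delta(H_k-\alpha_k)\ \text{ for some }H_k\in H(c_k),\qquad\alpha_k\in H(\delta c_k-hq_k).\tag{3.2}$$

Moreover, $\sum|c_k||H_k-\alpha_k|\le1$, with equality if $\delta>0$. By Lemma 2.1, $\sum|H_k-\alpha_k|\le C/\sqrt h$.

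We first show that $\delta\ge\gamma\sqrt h$. If $\delta/\sqrt h$ is small, so is $\sum|\nu_k|$. By (A3), $q_k$ then has constant sign and $|q_k|\ge\gamma$ on $W_m$. By (3.2), $\alpha_k$ takes a single value, $0$ or $1$, at all $k\in W_m$ with $\delta|c_k|<\gamma h$. Therefore $1\ge\gamma\min\{h/\delta,1\}^2/h$, which proves the claim.

Let $\vartheta=h/\delta$ and $M=\max\|p_k\|$. Gronwall's inequality gives $M\le C(1+\delta/\sqrt h)$, so $\vartheta M\le C\sqrt h$. If $\alpha_k\ne H_k$, then (3.2) gives $|c_k|\le C\vartheta M$. Thus $1\le C\vartheta M/\sqrt h$, that is,

$$\delta\le CM\sqrt h.\tag{3.3}$$

It also follows that $\nu_k=0$ outside the short windows $|k-k_j|\le C/\sqrt h$.

Consider one short window and omit the index $j$ from $a_j$ and $\Delta_j$. By (2.3) and (2.4),

$$c_{k+1}-c_k=h\big(a-\Delta\alpha_{k+1}+O(\sqrt h)\big),\qquad\vartheta(q_{k+1}-q_k)=h\big(\Delta(H_k-\alpha_k)+O(\sqrt h)\big).$$

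So the sequence $y_k=c_k-\vartheta q_k+h\Delta\alpha_k$ satisfies

$$y_{k+1}-y_k=h\big(a-\Delta H_k+O(\sqrt h)\big)\ge\gamma h.$$

It changes sign at an index $k'$ of the window. By (3.2), $\alpha_k=0$ for $k<k'-C$ and $\alpha_k=1$ for $k>k'+C$. With $l=k'-k_j$, the sums over the window satisfy

$$\sum\nu_k=\delta(l+O(1)),\qquad\sum|\nu_k|\le\delta(|l|+C).$$

Let $q^+$ be the value of $q_k$ at the right end of the window. If $l\ge0$, then $c_{k'}=hla+O(h)$ and $\vartheta q_{k'}=\vartheta q^++O(h)$. If $l<0$, then $y_{k_j}=-\vartheta q^++O(h)$ and $y_{k_j}-y_{k'}=-hla+O(h)$. Since $y_{k'}=O(h)$, both cases give $\delta l=q^+/a+O(\delta)$.

Going backwards across the window, $p_k$ therefore changes by $(q^+/a)\nabla c+O(\delta+M\sqrt h)$. The main term is the exact jump $S_j(\bar\mu_j)$. Inside the window the change is $O(|q^+|+\delta+M\sqrt h)$. Passing through all windows and using (3.3), we get $M\le C(1+M\sqrt h)$. Hence $M\le C$, $\delta\le C\sqrt h$ and $0=\xi'^Tp_1=\nabla J(u)+O(\sqrt h)$. □

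**Remark 3.1.** Stationary points exist in all four cases. The feasible points with $u\in\overline U$ form a compact set that projects onto $\overline U$. On this set the cost is uniformly close to $J(u)$, so its minimum is attained with $u\in U$. If $p_{N+1}$ is replaced by $0$, the arguments above force all multipliers to vanish; for $\mathcal P_1$ with $\delta>0$ they give $M\le CM\sqrt h$, contrary to (3.3). By the Fritz John theorem, local minimizers are stationary.

## 4. CONTINUATION TO $\tau=0$

We now fix $h$ and let the parameter of $\mathcal Q_\tau$ decrease. A *path* is a continuous map $s\mapsto(u(s),\tau(s))\in U\times(0,\tau_0]$ with $\nabla J_{\tau(s)}(u(s))=0$. It may contain saddle points and turning points.

**Theorem 4.1.** *Let $\bar u$ be a regular minimizer, and let $\nabla t_1(\bar u),\dots,\nabla t_m(\bar u)$ be linearly independent. There are $U,\tau_0,K,C$ such that, for small $h$, every path on $[0,1]$ satisfies*

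$$\|u(1)-u(0)\|\le C\big(\eta(\max\tau)+V\big),$$

*where $V$ is the total variation of $\min\{\tau(s),Kh\}$. Moreover, there is an absolute constant $\beta_0<1$ such that $V$ can be omitted if $b_j/a_j>\beta_0$ at $\bar u$ for all $j$.*

If $\tau(s)$ reverses direction $n_0$ times below $Kh$, then $V\le2Kh(n_0+1)$. Reversals above $Kh$ play no role.

**Proof:** Put $\delta_0=\eta(\max\tau)+V$ and $\kappa=h/\tau$.

*Step 1: the stationarity equations.* Complete $y_j=t_j(u)$, $j\le m$, to local coordinates $y$. In them $J$ is strongly convex near $\bar u$. By (2.1) and (3.1), along the path,

$$\partial_jJ+(\mu_j-\bar\mu_j)\frac{a_j}{\Delta_j}\bar q_j(u,\mu)=O(\delta_0)\quad(j\le m),\qquad\partial_iJ=O(\delta_0)\quad(i>m).\tag{4.1}$$

The first system is triangular in $\mu$. By (A3), for small $U$ it can be solved for $\mu_m,\dots,\mu_1$ in turn. We may assume that $\delta_0$ is small, since otherwise there is nothing to prove. For $\Lambda_j=\log(\bar\mu_j/\mu_j)$ we obtain

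$$\Lambda_j=L_j(y)+O(\delta_0),\qquad|\partial_jJ|\le C(|\Lambda_j|+\delta_0).\tag{4.2}$$

Here the $L_j$ are Lipschitz functions that do not depend on $h$ or $\tau$.

*Step 2: pinning of one crossing.* Consider an arc of the path with $\|u-u^\circ\|\le\varepsilon$, where $\varepsilon\ge\delta_0$. Take $\Lambda$, $\rho=\rho_j$ and $\omega$ for the speeds of crossing $j$ at $u^\circ$, and put

$$A_j(\kappa)=\min\{\kappa,1\}^{1/2}e^{-2\pi\rho_j/\kappa}.$$

We claim that, with $C_0$ independent of $\varepsilon$,

$$\operatorname{osc}y_j\le C_0\delta_0\ \text{ on the arc,}\qquad\text{or}\qquad A_j(\kappa)\le C_0\varepsilon\ \text{ at some point of the arc.}\tag{4.3}$$

Let $\theta_j$ be the phase of $c_k$, $k\in W_j$. It is continuous along the path, and $|h\theta_j-y_j|\le C\delta_0$. When $\kappa$ is bounded above, Lemma 2.5 gives

$$\Lambda_j=\Lambda(\theta_j,\kappa)+O(\varepsilon).\tag{4.4}$$

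We call two continuous functions $\theta^\pm(\kappa)$ on an interval *walls* if

$$\theta_j\in\theta^\pm(\kappa)+\mathbb Z\quad\text{implies}\quad\pm\Lambda_j\ge\gamma A_j(\kappa)-C\varepsilon.$$

Walls exist on each interval of a finite open cover of $(0,\infty)$ that is independent of $u^\circ$:

- For small $\kappa$, use (4.4) and Lemma 2.3, keeping $\theta^\pm+\omega/\kappa$ constant.
- For large $\kappa$, take $\theta^+=0$ and $\theta^-=1/2$. In the first case some $c_k$ vanishes, so $w_k=\kappa/8$ and $\Lambda_j\ge1$. In the second case $|c_k|\ge\gamma h|k-\theta_j|$ gives $\sum_{W_j}w_k\le C/\kappa$. So $\Lambda_j\le\log\bar\mu_j+C/\kappa\le-\gamma$.
- On the remaining compact range, (4.4), Lemma 2.4 and uniform continuity give constant walls on short intervals.

In each case $\theta^\pm+\omega/\kappa$ is bounded.

By (4.2), either $\Lambda_j\ge-C\varepsilon$ on the whole arc, or $\Lambda_j\le C\varepsilon$ on the whole arc. Suppose that the second alternative of (4.3) fails with $C_0$ large. Then the walls of one sign are never met. So $\theta_j+\omega/\kappa$ oscillates by at most $C$ while $\kappa$ stays in one interval of the cover.

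For large $K$, the cover has a positive Lebesgue number in the variable $\min\{1/\kappa,K\}$. Hence the arc splits into at most $1+CV/h$ such pieces. It follows that $\operatorname{osc}(h\theta_j)\le C(h+V+\max\tau)$, which proves (4.3).

*Step 3: induction over the crossings.* Let $I\subset\{1,\dots,m\}$ and $\delta\ge\delta_0$. Consider a subpath on which $\operatorname{osc}y_j\le\delta$ for all $j\le m$ with $j\notin I$. We prove, by induction on $|I|$, that its diameter in $y$ is at most $C'_{|I|}\delta$. The case $|I|=m$ is the theorem.

It suffices to show that $|\partial_iJ|\le C\delta$ on the subpath for all $i\in I$. Indeed, with (4.1), any two of its points then satisfy

$$\gamma\|y-y'\|^2\le(\nabla J(y)-\nabla J(y'))^T(y-y')\le C\delta\|y-y'\|.$$

In particular, this settles the case $I=\emptyset$.

Let $I\neq\emptyset$. We may assume that the diameter exceeds $2M\delta$, where $M$ is a large constant. Any point $y^\circ$ of the subpath then lies on an arc whose maximal distance from $y^\circ$ is exactly $M\delta$. Choose $j\in I$ with the smallest $\rho_j$ at $y^\circ$. The induction hypothesis for $I\setminus\{j\}$, applied to this arc, gives

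$$M\delta\le C'_{|I|-1}\max\{\delta,\operatorname{osc}y_j\}.$$

For large $M$, this excludes the first alternative of (4.3). So, with $\varepsilon=CM\delta$, some point of the arc has $A_i(\kappa)\le A_j(\kappa)\le C_0\varepsilon$ for all $i\in I$.

At this point $|\Lambda_i|\le C\varepsilon$. For $\kappa\le1$ this follows from (4.4) and Lemma 2.3. For $\kappa>1$ it holds because $A_j\ge\gamma$ and $\Lambda_i$ is bounded by (4.2). Again by (4.2), $|\partial_iJ|\le C\varepsilon$ at this point, and hence also at $y^\circ$. This completes the induction.

*Step 4: small losses of speed.* The term $V$ entered only through the number of pieces in Step 2. So it is enough to find walls defined on all of $(0,\infty)$.

Since $\Lambda$ depends only on $\theta$, $\kappa a$ and $\kappa b$, let $a=1$ and $b\ge1/2$. Choose an absolute $\kappa_1<40$ such that the term $o(1)$ in Lemma 2.3 has modulus at most $1/8$ for $\kappa\le\kappa_1$. For $\kappa\ge40$,

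$$\Lambda(0,\kappa)\ge\log\big(b(1+\kappa\Delta/8)\big)>0,\qquad\Lambda(1/2,\kappa)\le\frac{\pi^2\Delta}{\kappa b^2}+\log b<0.$$

As $b\to1$, uniformly in $\theta$ and $\kappa\in[\kappa_1,40]$,

$$\Lambda/\Delta\to\Lambda_0=\sum_k\kappa\varphi'(\kappa(k-\theta))-1.$$

The function $\varphi'$ is completely monotone in $z^2$. By Bernstein's theorem it is a mixture of Gaussians, so its Fourier transform is positive and strictly decreasing on $(0,\infty)$. Poisson's formula gives $\Lambda_0=\sum_{n\ge1}d_n\cos2\pi n\theta$ with $d_1>d_2>\dots>0$. Thus $\Lambda_0$ has its positive maximum at $\theta=0$ and is negative at $\theta=1/2$.

For $b$ close to $1$, the constants $0$ and $1/2$ are therefore walls on $[\kappa_1,\infty)$. Also, the cosine in Lemma 2.3 exceeds $1/2$ at $(0,\kappa_1)$. So both walls extend to $(0,\kappa_1)$ by keeping $\theta^\pm+\omega/\kappa$ constant. □

Let $\tau_h=K_1h\ell$, with $K_1$ so large that the exponential term in Theorem 3.1 is at most $h$.

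**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, consider paths that start at $\tau=\tau_h$ and remain in $\tau\le\tau_h$.*

*(a) If $V=O(h\ell^2)$, then $\|u-\bar u\|=O(h\ell^2)$ and $J(u)-J(\bar u)=O(h^2\ell^4)$ along the whole path. The same holds at its limit points as $\tau\to0$, which are feasible for (1.2).*

*(b) If $b_j/a_j>\beta_0$ for all $j$, the conclusion of (a) holds for every such path. In this case, after almost every small perturbation of the cost by a linear function of $u$, there is for each small $h$ such a path on which $\tau\to0$.*

**Proof:** The bounds follow from Theorems 3.1 and 4.1. It remains to prove the existence claim, in which $\bar u$ is the minimizer of the perturbed problem.

By Sard's theorem, for almost every perturbation and all $N$, zero is a regular value of $(u,\tau)\mapsto\nabla J_\tau(u)$ and of its restriction to $\tau=\tau_h$. The zeros in $U\times(0,\tau_h]$ then form a one-dimensional manifold with boundary. As $\nabla J_{\tau_h}$ is uniformly close to $\nabla J$, its degree is $1$. So the number of boundary points is odd.

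The components through these points stay away from $\partial U$, and each compact one contains two of them. Hence one component is not compact, and $\tau\to0$ along it. □

The algorithm of [2] solves a sequence of programs, each started at the previous solution. For solvers that do not increase the cost, a weaker bound holds without the additional hypotheses of Theorem 4.1.

**Theorem 4.2.** *Let $\bar u$ be a regular minimizer, and let $u^0\in U$ be stationary for $\mathcal Q_{\tau_h}$. Let $\tau_h=\tau^0>\tau^1>\dots>0$, and let $u^i\in U$ satisfy $J_{\tau^i}(u^i)\le J_{\tau^i}(u^{i-1})$. Then $J(u^i)-J(\bar u)\le Ch\ell^2$ for all $i$.*

**Proof:** With $z_k=c_k/\tau$, we have $\partial_\tau J_\tau=-\sum\nu_kz_k$. By Lemma 2.2(a) and (2.7), which holds for any size of $w_k$, we have $|\nu_k|\le C\tilde w_k$. Also,

$$\tilde w_k|z_k|\le C\min\{\sqrt{h/\tau},\ h/(\tau+|c_k|)\}.$$

Use the first bound for $|k-k_j|\le1$ and the second one elsewhere. This gives

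$$|\partial_\tau J_\tau|\le C\big(\sqrt{h/\tau}+\log(1/\tau)\big).$$

Integration over $(0,\tau_h)$ yields $J_{\tau^i}(u^i)\le J_{\tau_h}(u^0)+C\eta(\tau_h)$. Now use $|J_\tau-J|\le C\eta(\tau)$ and Theorem 3.1. □

## 5. AN EXAMPLE: SHARPNESS OF THE ORDERS

In this part we use a variant of the example in [17]:

$$\min\ \tfrac12u+\tfrac12(x(2)-2)^2\quad s.t.\quad\dot x=2-\alpha,\quad\alpha\in H(x),\quad x(0)=u.\tag{5.1}$$

Near $u=-2$ we have $x(2)=2+u/2$ and $J(u)=u/2+u^2/8$. So $\bar u=-2$ is a regular minimizer, with $a_1=2$, $b_1=1$ and $\bar q_1=1$.

**Theorem 5.1.** *For (5.1) and every small interval $U$ around $\bar u$, there are $\gamma,\tau_0>0$ with the following property. For small $h$ and every $0<\tau\le\tau_0$ (every $0<\tau\le\tau_0/h$ for $\mathcal P_\tau$), there is a local minimizer with $u\in U$ and*

*(a) $|u-\bar u|\ge\gamma h\ell^2$ for $\mathcal Q_\tau$,*

*(b) $|u-\bar u|\ge\gamma\sqrt{h\ell}$ for $\mathcal R^S_\tau$ and $\mathcal R^{LF}_\tau$,*

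*(c) $|u-\bar u|\ge\gamma\sqrt h$ for $\mathcal P_\tau$,*

*(d) $u$ in any prescribed subinterval of $U$ of length $5h$, for $\mathcal R^K_\tau$, $\mathcal R^{SU}_\tau$, $\mathcal R^{SK}_\tau$ and the MPCC (1.2).*

**Proof:** Let $X(u)$ be the largest feasible value of $x_N$ for $x_0=u$. It is close to $1$, and the cost decreases in $x_N$ for $x_N<2$. So every local minimizer of

$$E(u)=\tfrac12u+\tfrac12(2-X(u))^2,\qquad E'=\tfrac12-(2-X)X',$$

yields a local minimizer of the scheme.

Except for $\mathcal P_\tau$, let $\chi(x)$ be the smallest feasible $\alpha$ at the state $x$. From Table 1 we find:

- $\mathcal Q_\tau$: $\chi=\varphi(x/\tau)$.
- $\mathcal R^S_\tau$: $\chi=0$ for $x\le\tau$, and $\chi=1-\tau/x$ for $x>\tau$.
- $\mathcal R^{LF}_\tau$: $\chi=(1+\tau)\varphi((x-\tau)/\sigma)-\tau$, with $\sigma=\tau^2/(1+\tau)$.
- $\mathcal R^K_\tau$: $\chi=-\tau,\ \tau,\ 1-\tau$ on $(-\infty,0]$, $(0,2\tau]$, $(2\tau,\infty)$, respectively.
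- $\mathcal R^{SU}_\tau$: $\chi=0$ for $x\le0$, $\chi\in[1-\tau,1]$ for $x>0$, and $\chi=1$ for $x\ge\tau$.
- $\mathcal R^{SK}_\tau$: $\chi=0$ for $x\le\tau$, and $\chi=1-\tau$ for $x>\tau$. The MPCC is the case $\tau=0$.

In each case $\chi$ is nondecreasing, and its graph with the jumps filled in is feasible. Let $\Phi$ be the inverse of the completed graph of $x-2h+h\chi(x)$. It is nondecreasing and $1$-Lipschitz. Feasibility implies $x_k\le\Phi(x_{k-1})$, and equality is feasible. Hence $X=\Phi^N$ and $X\circ\Phi=\Phi\circ X$. We call $[u,\Phi(u)]$ a period.

*(d)* Each period has length at most $(2+\tau)h$, and $X$ gains at least $h$ on it. Since $\chi$ has a jump of height at least $1/2$, the map $\Phi$ is constant on an interval of length $h/2$. Taking preimages, we obtain periodically repeated intervals of length $h/2$ in $U$ on which $X$ is constant. On them $E$ increases. Between two of them the mean slope of $X$ is at least $1/(3/2+\tau)>0.6$, so $E$ has a net decrease. This gives a local minimizer in any two consecutive periods.

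*(a), (b)* There are two sources of error: a bias and an oscillation.

The mean of $X'$ on a period is

$$m(u)=\frac{2-\chi(\Phi(X(u)))}{2-\chi(\Phi(u))}=\tfrac12+O(\tau).$$

For $\mathcal R^{LF}_\tau$, more precisely, $m=1/(2+\tau)+O(\tau^2)$. The identity $\sum(x_k-x_{k-1})/(2-\chi(x_k))=2$ is a Riemann sum of a monotone function. Hence

$$\int_u^{X(u)}\frac{dx}{2-\chi(x)}=2+O(h).$$

Put $L=\log(1/\tau)$. The integral equals

$$-\tfrac u2+X-\tfrac34\tau L+O(\tau),\qquad-\tfrac u2+X-\tau L+O(\tau),\qquad\frac{\tau-u}{2+\tau}+X-\tau+O(\tau^2L)$$

for $\mathcal Q_\tau$, $\mathcal R^S_\tau$ and $\mathcal R^{LF}_\tau$, respectively.

Let $\hat u$ minimize $E$ on $\overline U$; it is an interior point. Comparison with $\Phi^{\pm1}(\hat u)$ gives $(2-X(\hat u))\,m(\hat u)=1/2+O(h)$. In the three cases, $\bar u-\hat u$ therefore equals

$$\tfrac32\tau L+O(\tau+h),\qquad2\tau L+O(\tau+h),\qquad3\tau+O(\tau^2L+h).\tag{5.2}$$

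For the oscillation, suppose that a one-sided derivative at some $u_0\in U$ satisfies

$$|X'(u_0)-\tfrac12|\ge A\ge C\eta(\tau),\tag{5.3}$$

with $C$ large. We claim that $E$ has a local minimizer in $U$ at distance at least $\gamma A$ from $\bar u$.

Near $-2$ and near $1$ we have $\Phi'=1+O(h\tau)$. From $X\circ\Phi=\Phi\circ X$ it follows that every period in $U$ contains a point where $X'=X'(u_0)+O(\tau)$. Suppose that $X'(u_0)\ge1/2+A$, and consider the periods next to $\bar u+\gamma A$. There $2-X=1-\gamma A/2+O(\eta(\tau))$. So $E'$ has positive mean on each of them, but is negative somewhere in each. This gives the minimizer. If $X'(u_0)\le1/2-A$, use $\bar u-\gamma A$ instead.

For $\mathcal R^S_\tau$, choose $u_0$ whose orbit hits $x=\tau$. The one-sided derivatives of $X$ at $u_0$ have ratio $1+h/\tau$, so one of them differs from $1/2$ by at least $\gamma\min\{h/\tau,1\}$. If $\tau\le\gamma_1\sqrt{h/\ell}$ with $\gamma_1$ small, then (5.3) holds with $A=\sqrt{h\ell}$. Otherwise (5.2) gives the bound.

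For $\mathcal Q_\tau$ and $\mathcal R^{LF}_\tau$, the rescaled orbits are exact layer orbits. Their parameters $(a,b,\kappa)$ are $(2,1,h/\tau)$ and $(2+\tau,1,h/\sigma)$. All phases occur, and $X'=\frac12e^{-\Lambda}+O(\tau)$. Lemmas 2.3 and 2.4, and the choice $\theta=0$ for large $\kappa$, give

$$\max_\theta|\Lambda|\ge\gamma e^{-C/\kappa}\qquad\text{for all }\kappa>0.$$

If $1/\kappa\le\gamma_1\ell$ with $\gamma_1$ small, then (5.3) holds with $A=h^{1/4}$. Otherwise (5.2) gives the bound.

*(c)* Put $\beta_k=1-\alpha_k$. Both $\lambda_k^\pm$ can be raised by the same amount, so a trajectory is feasible exactly when $\sum(x_k^-+\beta_kx_k)\le\tau$, where $x^-=\max\{-x,0\}$.

Let $S=\sum\beta_k$ and $w=-u/(2h)$, and let $y$ be the fractional part of $w$. We have $x_k/h=-2w+k+\sum_{l\le k}\beta_l$ and $\sum(k\beta_k+\beta_k^2/2)\ge S+S^2/2$. Hence

$$\frac1h\sum\beta_kx_k\ge S^2+S-2wS,\qquad\frac1h\sum x_k^-\ge2\sum_{k\ge1}\max\{w-k,0\}=w^2-w+y(1-y).$$

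Both bounds are attained by $\beta=(1,\dots,1,*,0,\dots,0)$ when $S-w\ge-\min\{y,1-y\}$. Their sum is $(S-w)^2+(S-w)+y(1-y)$. Since $x_N=2+u/2+h(S-w)$, we obtain

$$X(u)=2+\frac u2+h\sqrt{\frac\tau h+\Big(y-\frac12\Big)^2}-\frac h2 .$$

At the points $u\in2h\mathbb Z$, the slope of $X$ drops from $1/2+A$ to $1/2-A$, where $A=\frac12(1+4\tau/h)^{-1/2}$. Such a point is a local minimizer of $E$ whenever $|X-1|\le A/2$, that is, whenever

$$\Big|u-\bar u+\frac h{2A}-h\Big|\le A.$$

The number $h/(2A)=\sqrt{h^2+4h\tau}$ is small. So this interval has length at least $2h$, and its center is close to $\bar u$. Since $A+h/(2A)\ge\sqrt{2h}$, it contains one of these points in $U$ with $|u-\bar u|\ge\gamma\sqrt h$. □

## 6. CONCLUSIONS

Near a regular minimizer of (1.1), the seven schemes have four different worst-case orders. The ranking differs from the one suggested by the theory for a fixed MPCC. The schemes $\mathcal R^K_\tau$ and $\mathcal R^{SK}_\tau$ have the strongest stationarity guarantees [6], and $\mathcal R^{SK}_\tau$ is the one recommended in [2] after tests on MacMPEC. Like $\mathcal R^{SU}_\tau$, however, they keep a jump in the vector field, and with it the spurious minimizers of time stepping.

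The smoothing $\mathcal Q_\tau$ has the best order. Under the hypotheses of Corollary 4.1, continuation carries this order down to $\tau=0$. The condition $h=o(\tau)$ is then needed only at the start of the path.

We have not proved that the term $V$ in Theorem 4.1 can be omitted for all ratios $b_j/a_j$. By Step 2 of its proof, this would follow from suitable sign information on the scalar function $\Lambda$. Sliding modes, crossings without loss of normal speed, and controls discretized on the integration grid are also not covered.

## A PROOF OF LEMMA 2.3

All constants below are uniform for $a>b$ in a compact subset of $(0,\infty)$. Let $\delta(z)$ be the distance from $z$ to $\{\pm2i\}$. The formula for $\varphi'$ gives, on $\Omega$,

$$|v'|\le C\Delta\,\delta^{-1/2},\qquad|v''|+|v'|^2\le C\Delta\,\delta^{-3/2}.$$

*Step 1: complex time.* Let $t(z)=\int_0^zdy/v(y)$ and $t_*=t(2i)=\omega+i\rho$. Since $\operatorname{Re}(1/v)>0$, the function $\operatorname{Im}t$ increases along the imaginary axis, including both sides of the slits. So $\rho>0$, and $|\operatorname{Im}t|\ge\rho$ on the slits.

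Since $\operatorname{Re}v\ge b$, the set $\{|\operatorname{Im}t|<\rho\}$ is the union of the trajectories of $\dot z=v(z)$ through the segment $(-2i,2i)$. The map $t$ sends this set biholomorphically onto a strip. Let $Z$ be its inverse. From $b\le|v|\le a$ we get

$$b|t-t_*|\le|Z(t)-2i|\le a|t-t_*|,$$

and $Z(t)$ has distance at least $b(\rho-|\operatorname{Im}t|)$ from the slits.

Put $K_0=2a/b$ and

$$t_\kappa=t-\tfrac\kappa2\log v,\qquad\lambda(z)=\log G'(z)-\log v(G(z))+\log v(z).$$

If $|\operatorname{Im}t(z)|\le\rho-K_0\kappa$, Taylor's formula on the segment $[z,G(z)]$ gives

$$t_\kappa(G(z))=t_\kappa(z)-\kappa+O(\kappa^3\delta^{-3/2}),\qquad\lambda(z)=O(\Delta\kappa^2\delta^{-3/2}).\tag{A.1}$$

Along an orbit in this region, $\delta\ge\max\{\gamma\kappa,|\operatorname{Re}z|\}$ and the real parts are at least $b\kappa$ apart. Hence $\sum\delta^{-3/2}\le C\kappa^{-3/2}$. As $|\arg v|<\pi/2$, it follows by induction that, for small $\kappa$, an orbit starting far to the right with $|\operatorname{Im}t|<\rho-(K_0+1)\kappa$ stays in the region.

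*Step 2: a periodic function.* For $|\operatorname{Im}s|<\rho-(K_0+1)\kappa$, define

$$z_k(s)=\lim_{n\to\infty}G^{n-k}\big(Z(s+n\kappa+\tfrac\kappa2\log b)\big).$$

For real $s$ the limit exists, because $G(Z(t+\kappa))-Z(t)=O(t^{-2})$ and the iterates of $G$ are uniformly Lipschitz on $\mathbb R$. By Step 1 and Vitali's theorem, it exists and is holomorphic on the whole strip. We have

$$z_{k-1}=G(z_k),\qquad z_k(s+\kappa)=z_{k+1}(s),\qquad t_\kappa(z_k(s))=s+k\kappa+O(\kappa^{3/2}),\tag{A.2}$$

and the last error tends to $0$ as $k\to+\infty$.

The function $L(s)=\sum_k\lambda(z_k(s))$ is holomorphic, $\kappa$-periodic and $O(\Delta\sqrt\kappa)$. For real $s$ the terms $\log v$ telescope, so $L(s)=\Lambda(\theta,\kappa)$. By (A.2), the phase satisfies

$$\theta=-s/\kappa-\tfrac12\log v(0)+o(1).\tag{A.3}$$

Write $L(s)=\sum_nl_ne^{-2\pi ins/\kappa}$, where $l_{-n}=\overline{l_n}$. Integration on the line $\operatorname{Im}s=\rho-(K_0+2)\kappa$ gives

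$$|l_n|\le C\Delta\sqrt\kappa\,e^{-2\pi n(\rho/\kappa-K_0-2)},\qquad n\ge1.$$

With $A=\Delta\sqrt\kappa\,e^{-2\pi\rho/\kappa}$, we get $l_1=O(A)$ and $\sum_{n\ge2}|l_n|=o(A)$. By Lemma 2.4, $L$ has a real zero, so $L=O(A)$ on $\mathbb R$.

Next, $\frac d{ds}t(z_{k-1})=e^{\lambda(z_k)}\frac d{ds}t(z_k)$. So the function $Y(s)=\lim_{k\to-\infty}(t(z_k(s))-k\kappa)$ satisfies $Y'=e^L$. Since $Y(s+\kappa)=Y(s)+\kappa$, the mean of $e^L$ is $1$. Therefore $l_0=O(A^2)$.

*Step 3: the first coefficient.* Unfolding the sum, we have

$$l_1=\frac1\kappa\int\lambda(z_0(s))\,e^{2\pi is/\kappa}\,ds,$$

where the integral is over the whole line $\operatorname{Im}s=\rho-(K_0+2)\kappa$. Let $v_*=v(2i)$ and substitute $s=t_*-\frac\kappa2\log v_*+\kappa w$. Then $w$ runs over a fixed horizontal line in the lower half-plane. For fixed $w$, (A.2) gives $t(z_0)=t_*+\kappa(w+o(1))$.

The singularity of $\varphi$ at $2i$ is a square root. So there is $\gamma_*\ne0$, continuous in $(a,b)$, such that

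$$v(Z(t_*+y))=v_*+\Delta\gamma_*\sqrt y+O(\Delta|y|),$$

with the corresponding expansion for the derivative. Consequently,

$$\frac{\lambda(z_0)}{\Delta\sqrt\kappa}\to\frac{\gamma_*}{v_*}\Big(\sqrt w-\sqrt{w-1}-\frac1{2\sqrt w}\Big).$$

By (A.1), the left-hand side is bounded by $C|w|^{-3/2}$, so dominated convergence applies.

The improper integral of $(\sqrt w-\sqrt{w-1})e^{2\pi iw}$ is zero. Indeed, a shift by $1$ reduces it to two integrals over remote unit intervals, on which $\sqrt w$ is almost constant. The integral of $w^{-1/2}e^{2\pi iw}$ has modulus $\sqrt2$, by the inverse Laplace transform of $p^{-1/2}$. Hence

$$l_1=\Delta\sqrt\kappa\,e^{2\pi it_*/\kappa}\,(C_*+o(1)),$$

where $C_*\ne0$ is continuous in $(a,b)$. On the real line $L(s)=2\operatorname{Re}(l_1e^{-2\pi is/\kappa})+o(A)$. Together with (A.3), this is the stated formula. □
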